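# Loss of Synchronism Despite Equilibrium Persistence in a Power-Angle Model of Current-Limited Grid-Forming Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a grid-forming inverter activates its circular current limiter, the operating equilibrium may persist in the current-limited mode. A recent slope criterion predicts this persistence in closed form. This paper shows that, in a network, the criterion cannot be strengthened into a ride-through guarantee, even by checking the eigenvalues of both modes and lowering the grid voltage arbitrarily slowly. The analysis uses swing dynamics, quasi-static lines and the equivalent-resistor model for one limited inverter, without filter-capacitor or integrator contributions. A single inverter with positive slopes crosses the boundary safely. Two-inverter and three-inverter systems are then constructed on sufficiently low-loss lines, each with an open set of operating points that pass both tests. In the two-inverter system with underdamped tuning, every sufficiently slow sag causes a frequency excursion whose size does not shrink with the sag rate. In the three-inverter system, every sufficiently slow sag causes a pole slip, however large the damping. Both results exclude at most countably many values of the normalised damping. As the sag rate tends to zero, the voltage at which the failure occurs tends to the activation boundary.

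**Index Terms**—Boundary-equilibrium bifurcation, circular current limiter, grid-forming inverter, loss of synchronism, piecewise-smooth system.

## I. Introduction

A grid-forming (GFM) inverter supports a falling grid voltage until it reaches its current rating. A circular current limiter (CCL) then transfers it from the normal-control mode (NCM) to the current-limited mode (CLM), in which it acts as a voltage source behind a variable resistor [1]. Operators need to know whether the inverter will stay synchronised through this transfer.

Lin, Preece and Papadopoulos [2] derived the lower boundary voltage (LBV) at which the CCL activates, and the slope $C^-$ of the saturated power-angle curve there. When $C^->0$, the equilibrium persists as a saturated stable equilibrium point (satSEP) down to a lower collapse voltage. They interpret persistence as continued stable operation, apply the criterion to networks through a Thevenin equivalent, and illustrate it with a voltage ramp. The natural improvement is to check the eigenvalues of the whole network in both modes.

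Related studies address other mechanisms. Dobson and Lu [3] showed that reaching a limit can make the linearisation unstable immediately. Hopf bifurcations associated with inner controllers and smoothed limiters are examined in [4]. Energy functions have been developed for a single current-limited inverter [5] and for networks with reactive forms of limiting [6].

In a smooth system, a sufficiently slow ramp follows any branch of exponentially stable equilibria [7, Sec. 9.6]. Piecewise-smooth (PWS) systems can behave differently. Carmona *et al.* [8] showed that two continuously matched stable linear systems can be unstable, and Hassouneh *et al.* [9] identified dangerous border collisions in maps. These are the closest mathematical precedents. The mechanism used below is also related to Anosov's instability of relay systems of relative degree three or more [10]. These works do not establish whether a CCL can produce such behaviour, whether a noise-free ramp triggers it, or whether synchronism is then lost.

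This paper answers those questions for the power-angle model. It makes three contributions.

1. Sufficient conditions are given for a safe crossing of the boundary. They confirm the slope criterion at activation for a single inverter.
2. A condition is derived under which successive limiter activations amplify one another. It holds for two equally tuned, underdamped inverters on three identical low-loss lines, apart from isolated damping values, although both linearisations are stable.
3. A low-loss three-inverter system with stable linearisations is shown to slip a pole under every sufficiently slow sag. This holds for every inertia and damping, and for all but countably many line reactances.

Section II defines the failure mode and Section III gives the model. Section IV derives the analytical conditions, Section V constructs the two systems, and Section VI concludes.

## II. Persistence and Ejection at a Boundary Equilibrium

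Let $\mu$ be the LBV minus the grid voltage. In a persistence boundary-equilibrium bifurcation [11], the NCM equilibrium is admissible for small $\mu<0$ and the CLM equilibrium for small $\mu>0$. The two meet at $\mu=0$.

A *sag of rate* $\nu>0$ is the ramp $\dot\mu=\nu$. It starts from rest at the NCM equilibrium for $\mu=-\mu_0$, where $\mu_0>0$ is small and fixed. No other disturbance is applied.

The system is *ejected* if there are constants $\varrho,C>0$ such that every sufficiently slow sag produces a frequency deviation of at least $\varrho$ within time $C\log(1/\nu)$ of the first activation. An inverter *slips a pole* if its angle relative to the infinite bus advances by more than $3\pi/2$ from its boundary value.

During a time $C\log(1/\nu)$, the voltage falls by only $C\nu\log(1/\nu)$. Ejection therefore takes place arbitrarily close to the LBV. Stopping the sag at any fixed voltage below the LBV does not prevent it.

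## III. Piecewise-Smooth Model of the Inverter Network

### A. Network and Inverter Equations

Bus 0 is an infinite bus with phasor $e_0=V_ge^{j\theta_0}$. Buses $1,\dots,n$, with $n\le3$, carry inverters with internal phasors $e_k=V_{{\rm ref},k}e^{j\delta_k}$. Bus 1 is joined to every other bus. For $n\ge2$, one further line joins buses 0 and 2. Every line has impedance $X(\varepsilon+j)$, so $\varepsilon$ is the R/X ratio.

Only inverter 1 reaches its current limit $\bar I$. The others are assumed to have enough headroom to stay in the NCM, so the terminal voltages are $v_k=e_k$ for $k\ne1$. Inverter 1 sees the Thevenin equivalent

$$W=\frac1n\sum_{l\ne1}e_l,\qquad R_g+jX_g=\frac{X(\varepsilon+j)}n .$$

Its CCL inserts the smallest resistance $R_e\ge0$ for which $|i_1|\le\bar I$ [1], [2]. With $\chi=X_g\bar I$, $u=R_e/X_g$ and $y_+=\max\{y,0\}$, this gives

$$y=\frac12\left(\frac{|e_1-W|^2}{\chi^2}-1-\varepsilon^2\right),\qquad u=\sqrt{\varepsilon^2+2y_+}-\varepsilon, \tag{1}$$

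$$v_1=W+\frac{\varepsilon+j}{\varepsilon+u+j}\,(e_1-W). \tag{2}$$

The CLM is the region $y>0$, and $u^2\le2y_+$ everywhere. All inverters obey

$$M\ddot\delta_k+D\dot\delta_k=P_k^*-P_k,\qquad M,D>0, \tag{3}$$

where $P_k$ is the active power that bus $k$ sends into its lines. For $k\ge2$, the setpoint $P_k^*$ is net of local load.

*Remark 1:* The frozen voltage-controller integrator is taken as zero, as in the analytical model of [2]. The filter capacitor is neglected, as in [1]. All statements below concern (1)–(3).

### B. Boundary Equilibria and Their Linearisations

Fix $\chi>0$. Operating points are indexed by $p=(\varepsilon,\theta_0,\theta_2,\dots,\theta_n)$. Set

$$V_g=1,\qquad e_l=e^{j\theta_l}\quad(l\neq1),\qquad e_1=W+\chi(\varepsilon+j),$$

and choose the references and setpoints so that this state is an equilibrium. Then $i_1=\bar I$ and $y=0$. Throughout, $p$ is close to the *flat point* $p=0$. Inverter 1 then injects reactive power, so this is its lower boundary, and $\mu=1-V_g$.

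Let $x\in\mathbb R^n$ be the angle deviation from this equilibrium, and measure time in units of $\sqrt{MX}$. The model becomes

$$\ddot x+2\gamma\dot x+F(x,u,\mu)=0,\qquad y=h(x,\mu),\qquad \gamma=\frac D2\sqrt{\frac XM}, \tag{4}$$

where $F=X(P-P^*)$. The functions $F$ and $h$ vanish at the origin. They are smooth in their arguments and in $p$, including at $\varepsilon=0$, and $F$ is bounded for bounded $\mu$. After substituting (1), the vector field is locally Lipschitz for $\varepsilon>0$ and jointly continuous for $\varepsilon\ge0$.

Write $K=F_x$, $b=F_u$ and $c^{\mathsf T}=h_x$ at the origin. The synchronising matrices of the two modes are

$$K\qquad\text{and}\qquad K_{\rm CLM}=K+bc^{\mathsf T}/\varepsilon .$$

For the Thevenin equivalent above, the slope in [2, Eq. (21)] is

$$C^-=\frac{P_1^*\operatorname{Im}W}{\bar IR_g}. \tag{5}$$

An operating point is called *certified* if $\varepsilon>0$, $C^->0$, and both $K$ and $K_{\rm CLM}$ have only real positive eigenvalues. Both linearisations are then Hurwitz for every $\gamma>0$.

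Let $\beta=h_\mu-c^{\mathsf T}K^{-1}F_\mu$, which is shown below to be positive. To first order, $y=\beta\mu$ on the NCM branch and $y=\beta\mu\det K/\det K_{\rm CLM}$ on the CLM branch. A certified point is therefore a persistence point, with an exponentially stable equilibrium for every small $\mu\neq0$.

### C. Lossless Limit

At $\varepsilon=0$, one has $XP_k=\sum_l\operatorname{Im}(v_k\bar v_l)$, summed over the neighbours of bus $k$. Hence $K$ is symmetric, with $K_{kl}=-\operatorname{Re}(e_k\bar e_l)$ for neighbours and $K_{kk}=\sum_l\operatorname{Re}(e_k\bar e_l)$. Equation (2) gives $\partial v_1/\partial u=-\chi$, and differentiation yields

$$b=\chi\Big(\sum_{l\ne1}\sin\theta_l,\,-\sin\theta_2,\dots,-\sin\theta_n\Big)^{\mathsf T},$$

$$c=\frac1{n\chi}\Big(\sum_{l\ne1}\cos\theta_l,\,-\cos\theta_2,\dots,-\cos\theta_n\Big)^{\mathsf T}. \tag{6}$$

With $\mathbf f=(1,0,\dots,0)^{\mathsf T}$, these expressions imply

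$$K\mathbf f=n\chi(\operatorname{Re}e_1)\,c+\chi^{-1}(\operatorname{Im}e_1)\,b. \tag{7}$$

At the flat point, $e_1=1+j\chi$, $b=0$, and $K$ is the grounded Laplacian of the network, which is positive definite. Moreover, $K^{-1}c=\mathbf f/(n\chi)$, $h_\mu=0$ and $\partial F_1/\partial\mu=-\chi$. Thus $\beta=1/n$ there, and $\beta>0$ nearby.

## IV. Analytical Conditions for Ejection

### A. Arrival at the Boundary

Before activation, the system is smooth and its equilibria are uniformly exponentially stable. The state therefore stays within $O(\nu)$ of the NCM branch [7, Sec. 9.6], and the first activation occurs at $\mu=O(\nu)$.

Differentiating (4) shows that the bounded function $z=\dot x/\nu$ satisfies $\ddot z+2\gamma\dot z+F_xz+F_\mu=0$. As $\nu\to0$, the coefficients converge to their values at the origin on every bounded time window before activation. The limiting equation is exponentially stable, so $z\to-K^{-1}F_\mu$. At the first activation, uniformly in $p$,

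$$|x|+|\dot x|+|\mu|=O(\nu),\qquad \dot y=(\beta+o(1))\,\nu. \tag{8}$$

The subsequent motion depends on the NCM response to a short action of the limiter. Define

$$\ddot\zeta+2\gamma\dot\zeta+K\zeta=0,\quad \zeta(0)=0,\quad\dot\zeta(0)=b,\qquad g(t)=c^{\mathsf T}\zeta(t).$$

If $K$ has distinct real eigenvalues $\lambda_i$, let $r_i$ be the product of the $i$th components of $b$ and $c$ in modal coordinates. Then

$$g(t)=e^{-\gamma t}\sum_ir_iS_i(t),\qquad S_i(t)=\frac{\sin\omega_it}{\omega_i},\qquad\omega_i^2=\lambda_i-\gamma^2, \tag{9}$$

with the usual interpretation when $\omega_i^2\le0$.

### B. Conditions That Exclude Ejection

**Proposition 1.** A certified operating point is not ejected in either of the following cases:

(a) $n=1$, or $K$ has distinct eigenvalues and the $r_i$ are all positive or all negative;

(b) $g(t)\ge0$ for all $t\ge0$.

*Proof.* Consider the piecewise-linear system

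$$\ddot x+2\gamma\dot x+Kx+b\,(c^{\mathsf T}x)_+/\varepsilon=0. \tag{10}$$

For $n=1$, this is a damped oscillator with two positive stiffnesses. In the other part of (a), the modal coordinates can be rescaled so that $b=\pm c$. The force then has the potential

$$\tfrac12x^{\mathsf T}Kx\pm\tfrac1{2\varepsilon}(c^{\mathsf T}x)_+^2 .$$

This potential is positive definite, because $K$ and $K_{\rm CLM}$ are now symmetric with positive eigenvalues. LaSalle's theorem gives global asymptotic stability in both parts of (a).

In case (b), let $x_f$ be the solution of the linear NCM equation with the same initial state. Then

$$c^{\mathsf T}x=c^{\mathsf T}x_f-\varepsilon^{-1}g*(c^{\mathsf T}x)_+\le c^{\mathsf T}x_f .$$

The last term of (10) therefore decays exponentially, and so does the state.

By homogeneity, in either case there is a time $T_1$ over which (10) reduces $N=|x|+|\dot x|$ by a factor of four. The vector field of (4) differs from the globally Lipschitz field of (10) by $O(|x|^2+|\mu|)$. Near the origin, Gronwall's inequality gives

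$$N(t+T_1)\le\tfrac12N(t)+C(|\mu(t)|+\nu).$$

Iteration from (8) yields $N=O(|\mu|+\nu)$ while $\mu$ is small. This excludes ejection. ∎

### C. A Condition That Forces Ejection

The limiter accelerates the angles along $-b$, whereas the current magnitude responds to displacement along $c$. If these vectors are nearly orthogonal, the limiter must deliver a large impulse before it is released. Define

$$\kappa=c^{\mathsf T}b,\qquad a=-c^{\mathsf T}Kb,\qquad d=c^{\mathsf T}K^{-1}b .$$

**Theorem 1.** Let $p_0$ be a lossless operating point near the flat point. Suppose that, at $p_0$, $\kappa=0$, $a>0$, and $g$ has a first positive zero $T$ with $\dot g(T)\ne0$. Then every $p$ sufficiently close to $p_0$ with $\varepsilon>0$ and $\kappa\ge0$ is ejected. The constants can be chosen independently of $p$.

At $p_0$, one has $g(t)=at^3/6+O(t^4)$. Hence $g>0$ on $(0,T)$ and $\dot g(T)<0$.

Fix $\Lambda>0$. An *entry of speed* $w>0$ is an instant at which

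$$y=0,\qquad\dot y=w,\qquad|x|+|\dot x|+|\mu|+\nu\le\Lambda w .$$

The theorem follows from an estimate for one entry. In the lemma, $a$, $\zeta$ and $g$ are evaluated at $p_0$.

**Lemma 1.** Under the hypotheses of Theorem 1, let $w\to0$ and $p\to p_0$ with $\varepsilon>0$ and $\kappa\ge0$. An entry of speed $w$ is followed, after time $T+o(1)$, by an instant at which $y=0$ and

$$(x,\dot x)=-J\big[(\zeta(T),\dot\zeta(T))+o(1)\big],\qquad J\to0,\quad J/w\to\infty. \tag{11}$$

*Proof.* It suffices to argue along sequences. Place the entry at $t=0$, and let $U_k$ be the $k$-fold integral of $u\ge0$ from time 0.

*1) Short times.* Let $\tau$ be any sequence tending to zero. On $[0,\tau]$, the quantities $x$, $\dot x$ and $u$ are $o(1)$. Gronwall's inequality gives $|x|+|\dot x|=O(w+U_1)$. Thus $\ddot x=-bu+o(u)+O(w+U_1)$, and

$$\dot x=-bU_1+o(U_1)+O(w),\qquad x=-bU_2+o(U_2)+O(w). \tag{12}$$

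Differentiating $y=h(x,\mu)$ twice gives

$$\ddot y+2\gamma\dot y=-\kappa u-c^{\mathsf T}Kx+O(w+|x|^2+|\dot x|^2+u^2).$$

Now $U_1^2\le2(\max u)U_2=o(U_2)$ and $u^2\le2y_+$. Substitution of (12) yields

$$\ddot y+2\gamma\dot y=-\kappa u-(a+o(1))U_2+O(w+y_+).$$

The impulse response of the left-hand side is $(1+o(1))t$ on $[0,\tau]$. The first two terms on the right are nonpositive, so Gronwall's inequality gives $y\le2wt$. The last term therefore contributes only $o(wt)$ to $y$. Consequently,

$$y=(1+o(1))\,wt-(1+o(1))\,H,\qquad H=\kappa U_2+aU_4. \tag{13}$$

*2) Size of the impulse.* Since $y\le w$, equation (1) gives $u\ge Ly_+$, where $L=(\varepsilon^2+2w)^{-1/2}\to\infty$. Put $t_1=L^{-1/5}$.

Suppose that $H\le wt/4$ throughout $[0,t_1]$. Then $y\ge wt/2$ by (13), so

$$H(t_1)\ge\frac{aLwt_1^5}{240}=\frac{aw}{240}>\frac{wt_1}4,$$

which is a contradiction. Hence some $s\in(0,t_1]$ satisfies

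$$ws/4<H(s)\le U_1(t_1)(\kappa s+as^3).$$

It follows that

$$U_1(t_1)\ge w/\eta,\qquad\eta=4(\kappa+at_1^2)\to0. \tag{14}$$

*3) Release of the limiter.* Put $t_2=\eta^{1/3}$. Then $t_2\to0$, and eventually $t_2\ge2t_1$. For $t_2\le t\le\tau$,

$$H(t)\ge\frac{aU_1(t_1)t^3}{48}\ge\frac{a\,wt}{48\,\eta^{1/3}}\ge2wt .$$

Thus $y<0$ on $[t_2,\tau]$. Let $t_3$ be the first zero of $y$ after $t_2$. Since $\tau\to0$ was arbitrary, $t_3$ is bounded away from zero.

*4) Return to the boundary.* Let $J=U_1(t_2)$. Then $J\to0$, and $J/w\to\infty$ by (14). Equation (12) gives $x(t_2)=o(J)$ and $\dot x(t_2)=-Jb+o(J)$. Also, $\mu$ and $\nu$ are $o(J)$ over bounded times.

Continue the smooth NCM equation from this state up to time $T+1$. This continuation equals the true solution until $t_3$. It satisfies $x/J\to-\zeta$ and $y/J\to-g$, together with their first derivatives. Since $g>0$ on $(0,T)$ and changes sign at $T$, it follows that $t_3\to T$. This proves (11). ∎

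*Proof of Theorem 1.* At the instant (11), $\dot y=J(|\dot g(T)|+o(1))$. Choose $\Lambda$ greater than $(|\zeta(T)|+|\dot\zeta(T)|)/|\dot g(T)|$, and large enough that the first activation (8) is an entry.

Lemma 1 provides $w_0>0$ and a neighbourhood of $p_0$ with the following property. Each entry of speed $w\le w_0$ is followed within time $T+1$ by an entry of speed at least $2w$.

The first speed is at least $\beta\nu/2$. An entry of speed greater than $w_0$ therefore occurs within time $O(\log(1/\nu))$. Since $\dot y=h_x\dot x+h_\mu\nu$, the frequency deviation at that entry exceeds a fixed multiple of $w_0$. ∎

## V. Application to Two and Three Inverters

### A. Certified Operating Points

Lossless points $p_0(q)$ with $\kappa=0$ and $a>0$ are first constructed for small $q>0$. They are then perturbed into certified points.

For $n=2$, the flat matrix is

$$K=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},$$

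with eigenvalues 1 and 3. By (6), $\kappa=\theta_0+\frac32\theta_2$ to first order. Set $\theta_0=3q$ and solve $\kappa=0$ for $\theta_2$ by the implicit function theorem. This defines $p_0(q)$. Up to $O(q^2)$,

$$\theta_2=-2q,\qquad b=\chi q\,(1,2)^{\mathsf T},\qquad a=3q/2 .$$

For $n=3$, the flat matrix is

$$K=\begin{pmatrix}3&-1&-1\\-1&2&0\\-1&0&1\end{pmatrix}.$$

The vectors $\mathbf f$, $K\mathbf f=(3,-1,-1)^{\mathsf T}$ and $K^2\mathbf f=(11,-5,-4)^{\mathsf T}$ are independent. Hence $K$ has distinct eigenvalues, and the pair $(K,c^{\mathsf T})$ is observable. To first order,

$$\kappa=\theta_0+\tfrac43(\theta_2+\theta_3),\qquad d=\tfrac13(\theta_0+\theta_2+\theta_3).$$

Set $\theta_3=q$ and solve $\kappa=d=0$ for $(\theta_0,\theta_2)$. This defines $p_0(q)$. Up to $O(q^2)$,

$$\theta_0=0,\qquad\theta_2=-q,\qquad b=\chi q\,(0,1,-1)^{\mathsf T},\qquad a=q/3 .$$

**Lemma 2.** Let $n\in\{2,3\}$ and let $q>0$ be small. Every neighbourhood of $p_0(q)$ contains a nonempty open set of certified points with $\kappa>0$. The slope $C^-$ can be made arbitrarily large on this set. For $n=2$, so can both eigenvalues of $K_{\rm CLM}$.

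*Proof.* The eigenvalues of $K$ are distinct and positive near the flat point.

At $p_0$, one has $b_1=n\chi\operatorname{Im}W>0$. For $n=2$, this is immediate. For $n=3$, multiplying (7) by $b^{\mathsf T}K^{-1}$ and using $d=0$ gives

$$b_1=\chi^{-1}(\operatorname{Im}e_1)\,b^{\mathsf T}K^{-1}b>0 .$$

By (5), $C^-\to+\infty$ as $\varepsilon\downarrow0$ near $p_0$.

The matrix determinant lemma gives

$$\varepsilon\det(\sigma I+K_{\rm CLM})=\varepsilon\det(\sigma I+K)+B(\sigma), \tag{15}$$

where

$$B(\sigma)=\begin{cases}\kappa\sigma+a+\kappa\operatorname{tr}K,&n=2,\\ \kappa\sigma^2+(a+\kappa\operatorname{tr}K)\sigma+d\det K,&n=3.\end{cases}$$

Perturb the angles so that $\kappa$ is small and positive. For $n=3$, also make $d$ small and positive. Then $B$ has $n-1$ simple negative roots.

As $\varepsilon\downarrow0$, $n-1$ roots of (15) converge to these roots and are therefore real and negative. The remaining root is asymptotic to $-\kappa/\varepsilon$. Thus $K_{\rm CLM}$ has distinct positive eigenvalues, which is an open condition. For $n=2$, the smaller eigenvalue approaches $a/\kappa+\operatorname{tr}K$, which is large when $\kappa$ is small. ∎

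### B. Ejection with Two Inverters

At the flat point with $n=2$, the parameter $\gamma$ is the damping ratio of the slower NCM mode.

**Theorem 2.** Let $n=2$ and fix $\gamma>0$. For every sufficiently small $q>0$, the following holds for all certified $p$ with $\kappa\geq0$ that are sufficiently close to $p_0(q)$.

(a) If $\gamma<1$ and $\sqrt{(3-\gamma^2)/(1-\gamma^2)}$ is not an odd integer, the system is ejected.

(b) If $\gamma>1$, the system is not ejected.

*Proof.* Order the eigenvalues as $\lambda_1<\lambda_2$. One has $r_1+r_2=\kappa$ and $\lambda_1r_1+\lambda_2r_2=-a$. At $p_0$, therefore, $r_1=-r_2>0$, and $g$ is a positive multiple of $e^{-\gamma t}(S_1-S_2)$.

In case (a), for small $q$, one has $0<\omega_1<\omega_2$ and the ratio $\omega_2/\omega_1$ is not an odd integer. The function $S_1-S_2$ is initially positive and is negative at $t=3\pi/(2\omega_1)$. It therefore has a first positive zero $T$ before that time.

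Suppose that this zero is multiple. Then $\cos\omega_1T=\cos\omega_2T$, so the two sines have equal moduli. Since $S_1(T)=S_2(T)$ and $\omega_1\ne\omega_2$, both sines vanish. This forces $\omega_1T=\pi$ and makes $\omega_2/\omega_1$ an odd integer, a contradiction. Theorem 1 now applies.

In case (b), $\omega_1^2<0$ for small $q$, so $S_1\ge|S_2|$ for all $t\ge0$. Near $p_0$, the condition $\kappa\ge0$ gives $r_1\ge-r_2>0$. Hence $g\ge0$, and Proposition 1(b) applies. ∎

For example, read the tuning in [2, Table I] as a filtered droop, with $D=1/(m_p\omega_b)$ and $M=D/\omega_c$. Lines with $X=0.24$ p.u. then give $\gamma\approx0.50$, and the frequency ratio in (a) is approximately 1.91. Lemma 2 and Theorem 2 provide low-loss operating points that are ejected although every eigenvalue of both linearisations has real part $-\omega_c/2=-15.7\ \mathrm{s}^{-1}$.

### C. Loss of Synchronism with Three Inverters

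With a third inverter, overdamping no longer prevents ejection, and the excursion can be followed to a pole slip.

**Theorem 3.** Let $n=3$. For all but countably many $\gamma>0$, and for every sufficiently small $q>0$, there are a neighbourhood of $p_0(q)$ and constants $\nu_0,C>0$ with the following property. For every $p$ in this neighbourhood with $\varepsilon>0$ and $\kappa\ge0$, every sag of rate $\nu\le\nu_0$ makes inverter 1 slip a pole within time $C\log(1/\nu)$ of the first activation. By Lemma 2, these points include a nonempty open set of certified points.

For given $M$ and $D$, the excluded values of $\gamma$ correspond to at most countably many reactances $X$.

The proof uses the function

$$\Phi=\ell^{\mathsf T}(\dot x+2\gamma x),\qquad\ell=K^{-1}c,$$

where $K$ and $c$ are evaluated at $p_0(q)$. Note that $\ell^{\mathsf T}K=c^{\mathsf T}$ and $\ell^{\mathsf T}b=d=0$.

**Lemma 3.** Fix $\gamma>0$. There is $r>0$ such that, for all sufficiently small $q>0$, the following holds for (4) with $p=p_0(q)$ and $\mu=0$. Every solution that starts with $|x|+|\dot x|\le r$ and $\Phi>0$ reaches $x_1>3\pi/2$.

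*Proof.* The constants $C$ below are independent of small $q$ and $r$. Uniqueness of solutions is not used.

*1) Escape from the ball of radius $r$.* At the flat point, $\ell=\mathbf f/(3\chi)$, and (2) gives $\ell^{\mathsf T}F(0,u,0)=-u^2/(1+u^2)$. Taylor expansion at $p_0(q)$ therefore yields

$$\dot\Phi=-\ell^{\mathsf T}F=-y+(1+O(q))u^2+O(|x|^2+|x|u+u^3).$$

Here $u^2=2y_+$. For small $q$ and $r$, Young's inequality gives

$$\dot\Phi\ge\tfrac12|y|-C|x|^2. \tag{16}$$

Consider a unit time interval spent in the ball. On it, let $m=\max(|x|+|\dot x|)$ and $Y=\int|y|\,dt$. Regard (4) as the linear NCM system with an input of size $O(qu+u^2+|x|^2)$ and the output $c^{\mathsf T}x=y+O(|x|^2)$.

This linear system is observable, uniformly for small $q$. Indeed, if $c^{\mathsf T}x\equiv0$ for an unforced solution, repeated application of $d^2/dt^2+2\gamma\,d/dt$ gives $c^{\mathsf T}Kx\equiv c^{\mathsf T}K^2x\equiv0$, and hence $x\equiv0$. The state is therefore bounded by a constant times the integrals of the moduli of input and output:

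$$m\le C\big(Y+q\sqrt Y+m^2\big).$$

Absorbing the last term and using $Y\le Cr$ gives $m^2\le C(r+q^2)Y$. For small $r$ and $q$, (16) then shows that $\Phi$ increases by at least $m^2$ over the interval.

Since $m\ge|\Phi|/C$ and $\Phi$ starts positive, the solution must leave the ball. Let $t_*$ be the integer part of its first exit time. Then $\Phi(t_*)>0$, and the state reaches norm $r$ during $[t_*,t_*+1]$.

*2) Completion of the slip.* Suppose that the lemma fails along a sequence $q\to0$. Shift each $t_*$ to zero. By the Arzelà–Ascoli theorem, a subsequence converges on bounded time intervals to a solution of the flat system. This solution starts in the ball, has $\Phi(0)\ge0$, is not identically zero, and satisfies $x_1\le3\pi/2$ for all $t\ge0$.

In the flat system, $\Phi=(\dot x_1+2\gamma x_1)/(3\chi)$, and $\dot\Phi$ is a positive multiple of $P_1^*-P_1$. For all angles,

$$P_1=\operatorname{Re}(W\bar i_1)\le|W|\bar I\le\bar I=P_1^* .$$

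Equality requires $e_2=e_3=1$ and $i_1=\bar I$. In that case $e_1=1+R_e\bar I+j\chi$, and the fixed modulus $|e_1|^2=1+\chi^2$ forces $R_e=0$. Thus equality holds only for $x\in2\pi\mathbb Z^3$.

The velocity and acceleration are bounded because $F$ is bounded. Hence $\Phi$ is nondecreasing and bounded above, and $\dot\Phi$ is uniformly continuous. Barbalat's lemma gives $P_1\to P_1^*$. It follows that $x$ converges to a point of $2\pi\mathbb Z^3$, and then that $\dot x\to0$.

Since the solution is not identically zero, $\Phi(\infty)>\Phi(0)\ge0$. Therefore $x_1(\infty)\ge2\pi$, a contradiction. ∎

*Proof of Theorem 3.*

*1) The first zero of $g$ is simple.* As $q\to0$, the function $g/q$ converges, with all derivatives on bounded intervals, to the response $g_0$ of the flat system with $b$ replaced by $\chi(0,1,-1)^{\mathsf T}$. One has $g_0(t)=t^3/18+O(t^4)$. Also, $\int_0^\infty g_0\,dt=0$ because $d=0$. Thus $g_0$ has a first positive zero for every $\gamma>0$.

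Put $G=e^{\gamma t}g_0$. Termwise differentiation of (9) gives

$$\frac{\partial G}{\partial(\gamma^2)}=\frac12\int_0^ts\,G(s)\,ds,$$

which is positive at the first zero. Near that zero, the set $G=0$ is therefore an analytic curve $\gamma^2=\Gamma(t)$. The function $\Gamma$ is not constant, since $G$ is analytic and not identically zero in $t$. Multiple zeros correspond to its critical points, which are isolated.

The first zero is consequently simple for all but countably many $\gamma$. For such $\gamma$ and small $q$, the first zero of $g$ is also simple, because $g$ vanishes to the same order as $g_0$ at $t=0$. Theorem 1 applies at $p_0(q)$.

*2) Ejection makes $\Phi$ positive.* Consider the final entry in the proof of Theorem 1, whose speed exceeds $w_0$. It has the form (11). The quantity $\ell^{\mathsf T}(\dot\zeta+2\gamma\zeta)$ starts at zero and has derivative $-g$. At this entry, therefore,

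$$\Phi=J\Big(\int_0^Tg\,dt+o(1)\Big).$$

Choose $w_0$ and the neighbourhood small enough that the entry lies in the ball of Lemma 3 and the bracket is at least $\frac12\int_0^Tg\,dt$. Since $J$ exceeds a fixed multiple of $w_0$, it follows that $\Phi\ge\phi_0>0$, with $\phi_0$ independent of $p$ and $\nu$.

*3) The slip follows within a bounded further time.* Otherwise, there are sequences $p\to p_0(q)$ and $\nu\to0$ along which $x_1\le3\pi/2$ for arbitrarily long times after this entry. At the entry, $\mu=O(\nu\log(1/\nu))\to0$.

By joint continuity of the vector field and the Arzelà–Ascoli theorem, a subsequence converges to a solution with $p=p_0(q)$ and $\mu=0$. It starts in the ball with $\Phi\ge\phi_0$ and never has $x_1>3\pi/2$. This contradicts Lemma 3. ∎

*Remark 2:* The constructions require sufficiently small losses, and no numerical threshold is derived. They are not claimed for the R/X ratio of the test system in [2]. The voltage interval on which the satSEP exists has positive length but may be short. Line and inner-loop dynamics, which can matter on low-loss lines, are outside the model.

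## VI. Conclusion

This paper has identified a limit to what equilibrium persistence can guarantee in the power-angle model of a current-limited GFM inverter. For one inverter, positive slopes in both modes exclude ejection at the activation boundary. On sufficiently low-loss lines, two inverters can be ejected and three can lose synchronism under every sufficiently slow sag. In both cases, the slope is positive, the equilibrium persists, and both linearisations are stable.

The existence formulas of [2] are unaffected. In a network, however, neither they nor the stability of both linearisations guarantee that the persisting equilibrium is reached. Proposition 1 gives two additional checks that exclude ejection. Explicit loss thresholds and an extension to full-order inverter models remain open.
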